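\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\hb}[1]{\hat{\mathbf{#1}}}
\newcommand{\Ew}{\mathbb{E}_{\omega}}
\newcommand{\RVP}{\mathcal{R}_{\mathrm{VP}}}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}

\begin{document}
\title{A Short Proof of a Corrected Venkataramanan--Pradhan Rate Region for the Broadcast Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Venkataramanan and Pradhan gave a single-letter rate region for the two-receiver discrete memoryless broadcast channel with generalized feedback. We show by a deterministic example that their theorem is false in the generality in which it is printed, and we give a short proof of a corrected theorem for finite alphabets. The correction subtracts a conditional mutual information from each of the two single-receiver bounds. These terms vanish for every choice of auxiliary variables made in their paper. The three sum-rate bounds are unchanged, and the five additional bounds on the common rate are dropped. The code repeats the messages in every block and samples its inputs from randomly thinned sets of sequences. The analysis adapts the one-shot technique of Yassaee, Aref and Gohari, and needs only the chain rule, Jensen's inequality and the weak law of large numbers.
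\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} a two-receiver broadcast channel (BC), one input $X$ produces two outputs $Y$ and $Z$. The sender has a message of rate $R_0$ for both receivers, and messages of rates $R_1$ and $R_2$ for one receiver each. Without feedback, the classical inner bound is Marton's \cite{Marton}. With generalized feedback, the sender observes a third output $S$ after each channel use. Output feedback does not help a physically degraded BC \cite{ElG}, but it does help other channels, as shown by Dueck \cite{Dueck}, Ozarow and Leung \cite{OL}, and Kramer \cite{Kramer}. Single-letter regions for general channels were proposed independently by Venkataramanan and Pradhan \cite{VP} and by Shayevitz and Wigger \cite{SW}. Wu and Wigger \cite{WW} later treated rate-limited feedback.

This paper concerns Theorem 1 of \cite{VP}. The scheme there superimposes a Marton code on a Han--Costa code \cite{HC} that resolves the previous block. Its analysis invokes two multivariate covering lemmas. It also needs a packing lemma with eight conditions, in which the dependence between the codebook and the chosen indices is handled as in \cite{LMK}. These lemmas are combined by induction over the blocks. Finally, five auxiliary rates are removed from thirteen inequalities by a Fourier--Motzkin elimination whose details are omitted. We know of no other proof, and of no published correction.

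Our results are as follows. All alphabets are finite, as they are in the proof in \cite{VP}.
\begin{itemize}
\item \emph{The printed statement is false}, so we do not prove it verbatim for all auxiliary variables. In Section \ref{sec:counter} it promises any rate below three bits to a receiver whose output consists of two bits. The cause is a pair of missing covering conditions.

\item We prove a corrected statement, Theorem \ref{thm:main}, for all the distributions considered in \cite{VP}. Its region contains every triple that satisfies the rate conditions of the original scheme once the missing conditions are restored. It contains the whole printed region whenever two explicit correction terms vanish, as they do in all the applications in \cite{VP}. The printed sum rate is achievable in every case.

\item The proof uses no typical sets, covering or packing lemmas, induction on decoding errors, or Fourier--Motzkin elimination. The code has three auxiliary rates, given by a formula, and its probability of success is bounded in one calculation.

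\item The five separate constraints on $R_0$ in \cite{VP} are not needed. As a result, the corrected region contains every triple that satisfies the Shayevitz--Wigger inequalities strictly.
\end{itemize}

The region, and the stationarity condition behind it, are due to \cite{VP}. The closest work in method is that of Yassaee, Aref and Gohari \cite{YAG1}, from which we take the use of stochastic encoders and decoders and the application of Jensen's inequality to their normalizing constants; see also the likelihood encoder of \cite{SCP}. Treating a codebook as a random bin in the space of all sequences, so that the rate conditions involve entropies, comes from \cite{YAG2}. Repeating the message in every block and decoding only the message, once, comes from noisy network coding \cite{NNC}. Our change of measure is the device known as planting \cite{AC}. General coding theorems for acyclic networks \cite{LC,LL}, the latter building on \cite{LA}, offer another way to analyze schemes unfolded in time; we do not use them. Salek and Smith \cite{SS} use stationary auxiliaries and a bounded boundary term, much as in Lemma \ref{lem:chain} below, for the BC without feedback. What we add is a combination of these ideas in which the feedback loop requires no separate analysis.

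\emph{Notation}: Bold letters are vectors of length $n$, and their subscripts number the blocks. We write $C^L=(C_1,\dots,C_L)$ and $C_J=(C_l)_{l\in J}$. Logarithms are to base $2$. The \emph{mirror image} of an expression is obtained by exchanging $(A,U,Y)$ with $(B,V,Z)$, with or without tildes, and exchanging the receiver indices $1$ and $2$.

Section \ref{sec:problem} states the theorem, and Section \ref{sec:scheme} describes the code informally. Section \ref{sec:examples} contains the counterexample and the comparisons with earlier regions. The complete proof is in Section \ref{sec:proof}, which depends only on the definitions in Section \ref{sec:problem}. Section \ref{sec:conc} concludes.

\section{Problem Statement and Main Result}\label{sec:problem}
The channel is a conditional law $P_{YZS|X}$ on finite alphabets. Given the messages, the past and the current input $x$, the current outputs $(Y,Z,S)$ have law $P_{YZS|X}(\cdot|x)$.

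\begin{defi}
An $(m,M_0,M_1,M_2)$ code carries independent messages $W_i$, uniform on $\{1,\dots,M_i\}$, $i=0,1,2$. For $t=1,\dots,m$, the input $X_t$ is a function of $(W_0,W_1,W_2,S^{t-1})$. Receiver $1$ estimates $(W_0,W_1)$ from $Y^m$, and receiver $2$ estimates $(W_0,W_2)$ from $Z^m$. An error occurs if either estimate is wrong.
\end{defi}

\begin{defi}
A nonnegative triple $(R_0,R_1,R_2)$ is achievable if, for each $\epsilon>0$ and all large $m$, some $(m,M_0,M_1,M_2)$ code has error probability at most $\epsilon$ and $\frac1m\log M_i\ge R_i-\epsilon$ for $i=0,1,2$.
\end{defi}

\begin{defi}[\cite{VP}]\label{def:dist}
Let $\mc P$ be the set of laws $P=P_{ABC}P_{UV|ABC}P_{X|ABCUV}P_{YZS|X}$ with finite auxiliary alphabets. Put
\[
F=(A,U),\qquad G=(B,V),\qquad E=(C,F,G,S).
\]
Let the variables with tildes have law $P$. The set $\mc Q(P)$ consists of the kernels $Q=Q_{ABC|\tilde E}$ for which $(A,B,C)$ has law $P_{ABC}$. Given all the variables with tildes, those without have law
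\begin{equation}\label{eq:kernel}
Q_{ABC|\tilde E}\;P_{UV|ABC}\;P_{X|ABCUV}\;P_{YZS|X}.
\end{equation}
Their unconditional law is therefore again $P$.
\end{defi}

The bounds in \cite[Theorem 1]{VP} are
\begin{align*}
\Gamma_1&=I(\tilde UAC;Y\tilde Y|\tilde A\tilde C)-I(\tilde V\tilde B\tilde S;AC|\tilde U\tilde A\tilde C),\\
\Gamma_3&=\Gamma_1+I(\tilde V;C|\tilde B\tilde C)+I(\tilde VB;Z\tilde Z|C\tilde B\tilde C)-I(\tilde U\tilde A\tilde SA;B|C\tilde V\tilde B\tilde C)-\mc T,\\
\Gamma_5&=\Gamma_1+\Gamma_2-I(A;B|C\tilde E)-\mc T,
\end{align*}
where $\Gamma_2,\Gamma_4$ are the mirror images of $\Gamma_1,\Gamma_3$, and $\mc T=H(U|AC)+H(V|BC)-H(UV|ABC)$. We define the correction terms
\[
\Delta_1=I(U;\tilde E|AC),\qquad \Delta_2=I(V;\tilde E|BC).
\]

\begin{thm}\label{thm:main}
For $P\in\mc P$ and $Q\in\mc Q(P)$, let $\mc R(P,Q)$ be the set of nonnegative triples satisfying
\begin{align}
R_0+R_i&<\Gamma_i-\Delta_i,\qquad i=1,2,\label{eq:single}\\
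R_0+R_1+R_2&<\min\{\Gamma_3,\Gamma_4\},\label{eq:sum}\\
2R_0+R_1+R_2&<\Gamma_5.\label{eq:sum2}
\end{align}
Every triple in the convex hull of $\bigcup_{P,Q}\mc R(P,Q)$ is achievable.
\end{thm}
The proof is given in Section \ref{sec:proof}.

\emph{Remarks}:
\begin{enumerate}
\item The region printed in \cite{VP}, which we call $\RVP(P,Q)$, differs in two ways. It omits $\Delta_i$ from \eqref{eq:single}. It also requires $R_0<\min\{\mc T_1,\dots,\mc T_5\}$, where
\begin{align*}
\mc T_1&=I(AC;Y\tilde Y\tilde A|\tilde C\tilde U)-I(\tilde E;AC|\tilde C\tilde U),\\
\mc T_3&=\mc T_1+I(B;Z\tilde Z\tilde B|C\tilde C\tilde V)-I(\tilde EA;B|C\tilde C\tilde V),\\
\mc T_5&=\tfrac12\big(\mc T_1+\mc T_2-I(A;B|C\tilde E)\big),
\end{align*}
and $\mc T_2,\mc T_4$ are the mirror images of $\mc T_1,\mc T_3$.

\item The bounds are simpler in terms of entropies. Put
\begin{gather*}
h_0=H(C|\tilde E),\quad h_1=H(CF|\tilde E),\quad h_2=H(CG|\tilde E),\quad h_{12}=H(CFG|\tilde E),\\
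d_1=H(\tilde UAC|Y\tilde Y\tilde A\tilde C),\qquad d_1'=H(\tilde UA|CY\tilde Y\tilde A\tilde C),
\end{gather*}
and let $d_2,d_2'$ be the mirror images of $d_1,d_1'$. Note that $0\le d_i'\le d_i$. Lemma \ref{lem:form} shows that
\begin{equation}\label{eq:form}
\Gamma_i-\Delta_i=h_i-d_i\ \ (i=1,2),\quad
\Gamma_3=h_{12}-d_1-d_2',\quad
\Gamma_4=h_{12}-d_2-d_1',\quad
\Gamma_5=h_0+h_{12}-d_1-d_2.
\end{equation}

\item The encoder will use feedback only between blocks. Any fixed feedback delay can thus be absorbed by idle channel uses between the blocks.
\end{enumerate}

\section{Coding Scheme}\label{sec:scheme}
This section is informal. The kernel \eqref{eq:kernel} defines a stationary Markov chain that the sender can run through the channel: knowing $\tilde E$, it draws $(C,F,G)$ and then $X$, and the feedback completes the new state $E$. Suppose it runs $n$ copies in parallel for $L$ steps. We insert the messages by letting them forbid most of its choices.

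\emph{Codebooks}: In each block, a value $w_0$ of the common message permits a random fraction $2^{-nr_0}$ of the sequences $\mb c$. A pair $(w_0,w_1)$ permits a fraction $2^{-nr_1}$ of the pairs $(\mb c,\mb f)$. A pair $(w_0,w_2)$ permits a fraction $2^{-nr_2}$ of the pairs $(\mb c,\mb g)$.

\emph{Encoding}: The sender runs the chain, conditioning each draw on being permitted. The $h$'s measure its freedom of choice, and enough choices remain if $r_0$, $r_0+r_i$ and $r_0+r_1+r_2$ are below $h_0$, $h_i$ and $h_{12}$, respectively.

\emph{Decoding}: After the last block, receiver $1$ scores each message pair by the posterior probability of the paths $(\mb c^L,\mb f^L)$ that it permits. The $d$'s bound its uncertainty about the path. In a block where a competing path has the correct $\mb c_l$, the uncertainty is at most about $nd_1'$ bits, against a restriction of $nr_1$ bits. In any other block, it is at most about $nd_1$ bits, against $n(r_0+r_1)$ bits. This suggests the conditions $r_1>R_1+d_1'$ and $r_0+r_1>R_0+R_1+d_1$.

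In \cite{VP}, receiver $1$ must recover $(\mb U_{l-1},\mb A_l,\mb C_l)$ at the end of block $l$. Here that grouping is only an order in which to apply the chain rule. No auxiliary sequence has to be decoded, and the last block needs no special treatment.

\section{Special Cases and Examples}\label{sec:examples}
\subsection{A Counterexample to the Printed Statement}\label{sec:counter}
Let $X$ consist of three bits. Let $Y$ be the first two of them, let $Z=X$, and let $S$ be constant. Since $Y$ takes four values, Fano's inequality shows that every achievable triple has $R_1\le2$.

Let $A$ be constant, let $B,C,V,\xi$ be independent fair bits, and put
\[
U=(B,\xi),\qquad X=(C,B,V).
\]
The kernel $Q$ sets $B=\tilde\xi$ and draws a fresh fair bit $C$, so $Q\in\mc Q(P)$.

The outputs $\tilde Y=(\tilde C,\tilde B)$ and $Y=(C,\tilde\xi)$ reveal $\tilde U$ and $C$. The outputs $\tilde Z$ and $Z$ reveal $\tilde V,B,C$. Hence $d_i=d_i'=0$. Also $(h_0,h_1,h_2,h_{12})=(1,2,2,3)$ and $(\Delta_1,\Delta_2)=(1,0)$. From \eqref{eq:form}, or directly from the definitions,
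\[
(\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4,\Gamma_5)=(3,2,3,3,4).
\]
Moreover $\mc T_1=1-0$, $\mc T_2=2-1$, $\mc T_3=\mc T_1+1-1$, $\mc T_4=\mc T_2+0-0$ and $\mc T_5=\frac12(1+1-0)$ all equal $1$.

Thus $\RVP(P,Q)$ contains $(0,R_1,0)$ for every $0\le R_1<3$, and \cite[Theorem 1]{VP} fails as printed. The corrected bound \eqref{eq:single} reads $R_0+R_1<2$, which is tight for this channel. The same example shows that $\Delta_1$ cannot be replaced by $\theta\Delta_1$ for any $\theta<1$, even if the constraints on $R_0$ are kept. By symmetry, the same is true of $\Delta_2$.

\subsection{Comparison with the Venkataramanan--Pradhan Region}
The gap is in \cite[Lemma 2]{VP}. The $U$-codewords there are drawn given $(\mb A,\mb C)$, but the selected one must be jointly typical with $\mb B$ as well. In the example, its first component must equal $\mb B$, and enlarging the $V$-bins does nothing to bring this about. With $R_1',R_2'$ denoting the codebook rates in \cite{VP}, the condition $R_1'+R_2'-R_1-R_2>\mc T$ has to be supplemented by
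\begin{equation}\label{eq:missing}
R_1'-R_1>I(U;B|AC),\qquad R_2'-R_2>I(V;A|BC).
\end{equation}
An overlooked inequality also affected the Han--Costa theorem; see Kramer and Nair \cite{KN}.

Conditions (14)--(26) of \cite{VP} imply \eqref{eq:sum} and \eqref{eq:sum2}. Conditions (16) and (19) there give $R_0+R_1'<\Gamma_1$, which with \eqref{eq:missing} yields $R_0+R_1<\Gamma_1-I(U;B|AC)$. The mirror image holds too. Since $(U,V)-(A,B,C)-\tilde E$ is a Markov chain,
\begin{equation}\label{eq:Delta}
\Delta_1\le I(U;B|AC),\qquad \Delta_2\le I(V;A|BC).
\end{equation}
Hence $\mc R(P,Q)$ contains every triple allowed by the repaired conditions. The following parts of the printed statement hold without change.

\begin{corr}
Let $P\in\mc P$ and $Q\in\mc Q(P)$.
\begin{enumerate}
\item[(a)] If $\Delta_1=\Delta_2=0$, then all of $\RVP(P,Q)$ is achievable. This is the case whenever $U-(A,C)-B$ and $V-(B,C)-A$ are Markov chains.
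\item[(b)] For every triple in $\RVP(P,Q)$, some achievable triple has the same sum $\Sigma=R_0+R_1+R_2$.
\end{enumerate}
\end{corr}
\begin{IEEEproof}
Part (a) follows from Theorem \ref{thm:main} and \eqref{eq:Delta}. For (b), put $b_i=h_i-d_i$. We have $\Sigma<\min\{\Gamma_3,\Gamma_4,\Gamma_5\}$, and $\Gamma_5\le b_1+b_2$ because $h_0+h_{12}\le h_1+h_2$. If $b_1,b_2>0$, then $\frac{\Sigma}{b_1+b_2}(0,b_1,b_2)\in\mc R(P,Q)$. Otherwise, say $b_2\le0$, so that $\Sigma<b_1$. By the chain rule and Definition \ref{def:dist},
\[
d_1+H(Y)\ge H(\tilde UACY|\tilde Y\tilde A\tilde C)\ge H(U|YAC)+H(ACY|\tilde E)\ge H(CFY|\tilde E)\ge h_1+H(Y|X).
\]
So $\Sigma<I(X;Y)$, and $(0,\Sigma,0)$ is achievable by Shannon's channel coding theorem.
\end{IEEEproof}

Every choice of auxiliaries made in \cite{VP} has $P_{UV|ABC}=P_{UV|C}$, and hence $\Delta_1=\Delta_2=0$. Indeed, $A$ and $B$ are constant in its Corollary 1 and its examples, and in its Appendix B the pair $(U,V)$ is drawn from a component of $C$.

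\subsection{Comparison with the Shayevitz--Wigger Region}\label{sec:SW}
The region of \cite{SW} uses auxiliaries $(W,U,V)$, from which $X$ is generated, and descriptions $(V_0,V_1,V_2)$, generated from $O=(W,U,V,S)$. Put
\[
s_1=I(WU;YV_1)-I(O;V_0V_1|Y),\qquad s_1'=I(U;YV_1|W)-I(O;V_1|V_0Y),
\]
and define $s_2,s_2'$ with $(V,Z,V_2)$ in place of $(U,Y,V_1)$. Taken strictly, the Shayevitz--Wigger inequalities (see also \cite[Appendix B]{VP}) imply
\begin{equation}\label{eq:SW}
\begin{aligned}
R_0+R_i&<s_i,\qquad i=1,2,\\
R_0+R_1+R_2&<\min\{s_1+s_2',\,s_2+s_1'\}-I(U;V|W),\\
2R_0+R_1+R_2&<s_1+s_2-I(U;V|W).
\end{aligned}
\end{equation}
Venkataramanan and Pradhan found a choice of $(P,Q)$ for which their bounds are at least as large as these. Their extra constraints on $R_0$ kept them from concluding an inclusion. Theorem \ref{thm:main} has no such constraints, so every nonnegative triple satisfying \eqref{eq:SW} lies in some $\mc R(P,Q)$. The calculation is in the Appendix.

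\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
By time sharing, it suffices to fix $P$, $Q$ and $(R_0,R_1,R_2)\in\mc R(P,Q)$, and to show that this triple is achievable.

\subsection{Preliminaries}
\begin{lem}\label{lem:form}
The identities \eqref{eq:form} hold.
\end{lem}
\begin{IEEEproof}
Write each mutual information as a difference of entropies. Using $H(\tilde U|\tilde A\tilde C)=H(U|AC)$ and $H(\tilde V|\tilde B\tilde C)=H(V|BC)$, we get
\begin{align*}
\Gamma_1&=H(U|AC)+H(AC|\tilde E)-d_1,\\
\Gamma_3&=\Gamma_1+H(V|BC)+H(B|AC\tilde E)-d_2'-\mc T=H(UV|ABC)+H(ABC|\tilde E)-d_1-d_2',\\
\Gamma_5&=H(UV|ABC)+H(ABC|\tilde E)+H(C|\tilde E)-d_1-d_2.
\end{align*}
Now $H(U|AC)-\Delta_1=H(U|AC\tilde E)$, and $H(UV|ABC)+H(ABC|\tilde E)=h_{12}$ by \eqref{eq:kernel}. The other two identities are mirror images.
\end{IEEEproof}

\begin{lem}\label{lem:rates}
There are $r_0,r_1,r_2\ge0$ and $\delta>0$ such that, for $i=1,2$,
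\begin{gather}
(r_0<h_0\ \text{ or }\ r_0=0),\qquad r_0+r_i<h_i,\qquad r_0+r_1+r_2<h_{12},\label{eq:enc}\\
r_i\ge R_i+d_i'+\delta,\qquad r_0+r_i=R_0+R_i+d_i+\delta.\label{eq:dec}
\end{gather}
\end{lem}
\begin{IEEEproof}
Let $\mu=\min\{R_0+d_2-d_2',\ R_0+d_1-d_1',\ h_0\}\ge0$. For $0<\delta<1$, put
\[
r_0=(1-\delta)\mu,\qquad r_i=R_0+R_i+d_i+\delta-r_0.
\]
Then \eqref{eq:dec} and the first condition of \eqref{eq:enc} hold. As $\delta\to0$, the sum $r_0+r_i$ tends to $R_0+R_i+d_i$, which is less than $h_i$ by \eqref{eq:single} and \eqref{eq:form}. The sum $r_0+r_1+r_2$ tends to $2R_0+R_1+R_2+d_1+d_2-\mu$. For the three possible values of $\mu$, this is less than $h_{12}$ by the constraints with $\Gamma_3$, $\Gamma_4$ and $\Gamma_5$, respectively. So any small $\delta$ will do.
\end{IEEEproof}

Put $\kappa=H(CFG)$ and fix an integer $L>\kappa/\delta$. Only $n$ will tend to infinity. Let $\Omega_l=(E_l,X_l,Y_l,Z_l)$, $l=0,\dots,L$, be the Markov chain with $\Omega_0\sim P$ and transition kernel \eqref{eq:kernel}. It is stationary, and any two consecutive terms have the joint law of Definition \ref{def:dist}.

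\begin{lem}\label{lem:chain}
For every $J\subseteq\{1,\dots,L\}$, the following inequality and its mirror image hold:
\[
H(C^LF^L|C_JY^L)\le |J|d_1'+(L-|J|)d_1+\kappa.
\]
\end{lem}
\begin{IEEEproof}
Apply the chain rule in the order
\[
(A_1,C_1),\ \ (U_1,A_2,C_2),\ \dots,\ (U_{L-1},A_L,C_L),\ \ U_L.
\]
The first and last groups together contribute at most $H(AC)+H(U|AC)\le\kappa$. The conditioning for $(U_{l-1},A_l,C_l)$ includes $(Y_l,Y_{l-1},A_{l-1},C_{l-1})$, and includes $C_l$ if $l\in J$. This group therefore contributes at most $d_1'$ if $l\in J$, and at most $d_1$ otherwise.
\end{IEEEproof}

From now on, $p$ denotes the law of $n$ independent copies of this chain, or any of its marginals or conditionals. It does not depend on the code. We write $q(\mb c,\mb f,\mb g|\mb e)$ for the $n$-fold product of the kernel $Q_{ABC|\tilde E}P_{UV|ABC}$.

\subsection{Random Codebook Generation}
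The code has $L$ blocks of length $n$, and $M_i=\lfloor2^{nLR_i}\rfloor$. A \emph{weight of rate $r$} is a random variable equal to $2^{nr}$ with probability $2^{-nr}$, and to $0$ otherwise. Its mean is $1$. For $l=1,\dots,L$, all message values and all sequences, draw mutually independent weights
\[
\alpha_l(w_0,\mb c),\qquad \beta_l(w_0,w_1,\mb c,\mb f),\qquad \gamma_l(w_0,w_2,\mb c,\mb g)
\]
of rates $r_0$, $r_1$ and $r_2$, respectively. All three terminals know the weights.

\subsection{Encoding Operation}
The encoder first simulates a block $0$ with law $P^n$, without using the channel. At the start of block $l\ge1$ it knows the messages $(w_0,w_1,w_2)$ and $\mb e_{l-1}$. It draws $(\mb c_l,\mb f_l,\mb g_l)$ from the distribution
\begin{equation}\label{eq:encoder}
\frac1{N_l}\,q(\mb c,\mb f,\mb g|\mb e_{l-1})\,\alpha_l(w_0,\mb c)\,\beta_l(w_0,w_1,\mb c,\mb f)\,\gamma_l(w_0,w_2,\mb c,\mb g).
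\end{equation}
The normalizing constant $N_l$ is a function of the messages, the weights and $\mb e_{l-1}$. If $N_l=0$, the choice is arbitrary. The encoder then draws $\mb x_l$ from $P^n_{X|ABCUV}$, sends it, observes $\mb s_l$, and sets $\mb e_l=(\mb c_l,\mb f_l,\mb g_l,\mb s_l)$.

\subsection{Decoding Operation}
After block $L$, receiver $1$ gives each message pair the score
\[
\sigma(\hat w_0,\hat w_1)=\sum_{\hb c^L,\hb f^L}p(\hb c^L,\hb f^L|\mb y^L)\prod_{l=1}^L\alpha_l(\hat w_0,\hb c_l)\,\beta_l(\hat w_0,\hat w_1,\hb c_l,\hb f_l).
\]
It outputs a random pair, with probability proportional to the score. If $p(\mb y^L)=0$ or all scores vanish, its output is arbitrary. Receiver $2$ uses the mirror image of this rule, with $\gamma$ in place of $\beta$, and randomizes independently.

\subsection{Error Analysis}
Fix the messages $(w_0,w_1,w_2)$. Let $P_{\rm c}$ be the probability that both receivers are correct, averaged over the weights.

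\emph{Step 1: Change of measure.} Fix a trajectory $\omega=(\mb e_l,\mb x_l,\mb y_l,\mb z_l)_{l=0}^L$ with $p(\omega)>0$. Below, bold letters without hats are components of $\omega$, and $N_l$ is evaluated at its $\mb e_{l-1}$. Let $\mc K_\omega$ be the event that the $3L$ weights
\begin{equation}\label{eq:planted}
\alpha_l(w_0,\mb c_l),\quad \beta_l(w_0,w_1,\mb c_l,\mb f_l),\quad \gamma_l(w_0,w_2,\mb c_l,\mb g_l),\qquad l=1,\dots,L,
\end{equation}
are all nonzero. On $\mc K_\omega$, every $N_l$ is positive, and the product of these weights is $2^{nL(r_0+r_1+r_2)}=1/\Pr(\mc K_\omega)$. The system differs from the chain $p$ only in using \eqref{eq:encoder} in place of $q$. So, for any realization of the weights in $\mc K_\omega$, it follows $\omega$ with probability exactly
\begin{equation}\label{eq:follow}
\frac{p(\omega)}{\Pr(\mc K_\omega)\,N_1\cdots N_L}.
\end{equation}

On $\mc K_\omega$, the true path alone contributes $2^{nL(r_0+r_1)}p(\mb c^L,\mb f^L|\mb y^L)$ to $\sigma(w_0,w_1)$. Given the weights and $\omega$, receiver $1$ is therefore correct with probability at least $1/D_1$, where
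\[
D_1=1+\frac{\sum_{(\hat w_0,\hat w_1)\ne(w_0,w_1)}\sigma(\hat w_0,\hat w_1)}{2^{nL(r_0+r_1)}\,p(\mb c^L,\mb f^L|\mb y^L)}.
\]
Define $D_2$ likewise. Let $\Ew$ denote expectation over the weights given $\mc K_\omega$. Averaging over the weights in $\mc K_\omega$ cancels the factor $\Pr(\mc K_\omega)$ in \eqref{eq:follow}, and summing over $\omega$ gives
\begin{equation}\label{eq:key}
P_{\rm c}\ \ge\ \sum_\omega p(\omega)\,\Ew\!\left[\frac1{N_1\cdots N_LD_1D_2}\right]
\ \ge\ \sum_\omega\frac{p(\omega)}{\Ew[N_1]\cdots\Ew[N_L]\,\Ew[D_1]\,\Ew[D_2]}.
\end{equation}
The second step is Jensen's inequality for $1/\prod_jx_j=\exp(-\sum_j\ln x_j)$, which is convex on the positive orthant.

Under $\Ew$, the weights \eqref{eq:planted} are the constants $2^{nr_0},2^{nr_1},2^{nr_2}$. All the others remain independent with mean $1$. No product in $N_l$ or $\sigma$ contains the same weight twice, so the mean of each product is the product of the means.

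\emph{Step 2: The encoder.} In the sum defining $N_l$, consider the product of the three weights of a triple $(\hb c,\hb f,\hb g)$. Its mean is $1$ if $\hb c\ne\mb c_l$. If $\hb c=\mb c_l$, its mean is $2^{nr_0}$, multiplied by $2^{nr_1}$ if $\hb f=\mb f_l$ and by $2^{nr_2}$ if $\hb g=\mb g_l$. The triples with $\hb c\neq\mb c_l$ have total probability $1-p(\mb c_l|\mb e_{l-1})$ under $q$. Hence
\begin{align}
\Ew[N_l]\le1&+(2^{nr_0}-1)\,p(\mb c_l|\mb e_{l-1})+2^{n(r_0+r_1)}p(\mb c_l,\mb f_l|\mb e_{l-1})\nonumber\\
&+2^{n(r_0+r_2)}p(\mb c_l,\mb g_l|\mb e_{l-1})+2^{n(r_0+r_1+r_2)}p(\mb c_l,\mb f_l,\mb g_l|\mb e_{l-1}).\label{eq:N}
\end{align}

\emph{Step 3: The decoders.} If $\hat w_0\ne w_0$, then $\Ew[\sigma(\hat w_0,\hat w_1)]=1$. If $\hat w_0=w_0$ and $\hat w_1\ne w_1$, the only weights from \eqref{eq:planted} that occur in the score are the $\alpha_l$ with $\hb c_l=\mb c_l$. Sorting the paths by the set $J$ of such blocks gives
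\[
\Ew[\sigma(w_0,\hat w_1)]\le1+\sum_{J\ne\emptyset}2^{n|J|r_0}p(\mb c_J|\mb y^L).
\]
The mean of the numerator in $D_1$ is thus at most
\[
M_0M_1+M_1\sum_{J\ne\emptyset}2^{n|J|r_0}p(\mb c_J|\mb y^L)
\ \le\ \sum_{J\subseteq\{1,\dots,L\}}2^{n[(L-|J|)(R_0+R_1)+|J|(R_1+r_0)]}\,p(\mb c_J|\mb y^L).
\]
Dividing by the denominator and using \eqref{eq:dec}, we obtain
\begin{equation}\label{eq:D}
\Ew[D_1]\le1+\sum_{J\subseteq\{1,\dots,L\}}\frac{2^{-n[(L-|J|)d_1+|J|d_1'+L\delta]}}{p(\mb c^L,\mb f^L|\mb c_J,\mb y^L)}.
\end{equation}
The mirror image bounds $\Ew[D_2]$.

\emph{Step 4: The limit.} Substitute these upper bounds into \eqref{eq:key}. The result is an expectation over $\omega\sim p$, and it does not depend on the messages. Every conditional probability in \eqref{eq:N} and \eqref{eq:D} is then a product of $n$ i.i.d.\ factors. By the weak law of large numbers, its logarithm divided by $-n$ converges in probability to the corresponding conditional entropy.

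The last three terms of \eqref{eq:N} therefore have limiting exponents $r_0+r_1-h_1$, $r_0+r_2-h_2$ and $r_0+r_1+r_2-h_{12}$, which are negative by \eqref{eq:enc}. The term before them is zero if $r_0=0$, and otherwise has exponent $r_0-h_0<0$. By Lemma \ref{lem:chain}, each of the $2^L$ summands in \eqref{eq:D} has exponent at most $\kappa-L\delta<0$.

As $L$ is fixed, all $L+2$ upper bounds tend to $1$ in probability. Each is at least $1$, so bounded convergence gives $P_{\rm c}\to1$, uniformly in the messages.

Finally, let the terminals make their random draws from seeds independent of everything else. Some value of the weights and seeds does at least as well as the average, and fixing it gives a deterministic code. For a general length $m$, take $n=\lfloor m/L\rfloor$ and leave the remaining channel uses idle. Then $\frac1m\log M_i\to R_i$, and the error probability tends to zero. This proves Theorem \ref{thm:main}.\hfill$\blacksquare$

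\section{Conclusion}\label{sec:conc}
The region of \cite{VP} needs a correction in its two single-receiver bounds, and does not need its separate bounds on the common rate. For finite alphabets, the corrected region follows from the single inequality \eqref{eq:key}. Feedback causes no difficulty there because the law of the whole transmission is compared with that of the stationary chain at once, through the exact formula \eqref{eq:follow}. It would be interesting to know whether the resulting region, taken over all $(P,Q)$, is strictly larger than that of Shayevitz and Wigger.

\appendices
\section{Calculation for the Shayevitz--Wigger Region}
No term in \eqref{eq:SW} involves both $V_1$ and $V_2$, so we may take them conditionally independent given $(V_0,O)$. Following \cite[Appendix B]{VP}, let $Q$ draw $(\tilde V_0,\tilde V_1,\tilde V_2)$ from $\tilde O$, draw $W$ afresh, and set
\[
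A=\tilde V_1,\qquad B=\tilde V_2,\qquad C=(\tilde V_0,W).
\]
Let $P_{ABC}$ be the resulting law, and draw $(U,V,X)$ from $P_{UVX|W}$. Then
\begin{gather*}
h_0=H(W)+H(V_0|O),\qquad h_1=H(WU)+H(V_0V_1|O),\qquad h_{12}=h_1+h_2-h_0-I(U;V|W),\\
d_1\le H(W|Y)+H(UV_0V_1|WY)=H(WUV_0V_1|Y)\le H(V_0V_1|Y)+H(WU|YV_1),\\
d_1'\le H(UV_1|V_0WY)\le H(V_1|V_0Y)+H(U|WYV_1).
\end{gather*}
Since $(V_0,V_1)-O-Y$ is a Markov chain, these give $h_1-d_1\ge s_1$ and $h_1-h_0-d_1'\ge s_1'$. The same holds for receiver $2$. By \eqref{eq:form},
\[
\Gamma_i-\Delta_i\ge s_i,\qquad \Gamma_3\ge s_1+s_2'-I(U;V|W),\qquad \Gamma_5\ge s_1+s_2-I(U;V|W),
\]
and likewise for $\Gamma_4$. Hence \eqref{eq:SW} implies \eqref{eq:single}--\eqref{eq:sum2}.

\begin{thebibliography}{20}

\bibitem{Marton}
K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, pp.~306--311, 1979.

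\bibitem{ElG}
A.~El~Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, pp.~379--381, 1978.

\bibitem{Dueck}
G.~Dueck, ``Partial feedback for two-way and broadcast channels,'' \emph{Inform. and Control}, vol.~46, pp.~1--15, 1980.

\bibitem{OL}
L.~H. Ozarow and S.~K. Leung-Yan-Cheong, ``An achievable region and outer bound for the Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, pp.~667--671, 1984.

\bibitem{Kramer}
G.~Kramer, ``Capacity results for the discrete memoryless network,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~1, 2003.

\bibitem{VP}
R.~Venkataramanan and S.~S. Pradhan, ``An achievable rate region for the broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, 2013. Statements and equation numbers are quoted from the latest version of arXiv:1105.2311.

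\bibitem{SW}
O.~Shayevitz and M.~Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~1329--1345, 2013; arXiv:1012.6012.

\bibitem{WW}
Y.~Wu and M.~Wigger, ``Coding schemes with rate-limited feedback that improve over the nofeedback capacity for a large class of broadcast channels,'' arXiv:1401.6219, 2014.

\bibitem{HC}
T.~S. Han and M.~H.~M. Costa, ``Broadcast channels with arbitrarily correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~5, pp.~641--650, 1987.

\bibitem{LMK}
S.~H. Lim, P.~Minero, and Y.-H. Kim, ``Lossy communication of correlated sources over multiple access channels,'' in \emph{Proc. 48th Allerton Conf.}, pp.~851--858, 2010.

\bibitem{YAG1}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013; arXiv:1303.0696.

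\bibitem{SCP}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.

\bibitem{YAG2}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014; arXiv:1203.0730.

\bibitem{NNC}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{AC}
D.~Achlioptas and A.~Coja-Oghlan, ``Algorithmic barriers from phase transitions,'' in \emph{Proc. 49th IEEE Symp. Foundations of Computer Science}, 2008.

\bibitem{LC}
S.-H. Lee and S.-Y. Chung, ``A unified approach for network information theory,'' arXiv:1401.6023, 2014.

\bibitem{LL}
Y.~Liu and C.~T. Li, ``One-shot coding over general noisy networks,'' arXiv:2402.06021, 2024.

\bibitem{LA}
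C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{SS}
F.~Salek and G.~Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853, 2026.

\bibitem{KN}
G.~Kramer and C.~Nair, ``Comments on `Broadcast channels with arbitrarily correlated sources','' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009; arXiv:0901.0220.

\end{thebibliography}
\end{document}
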